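# Universality and Complexity of Saddle-Point Multipliers in Convex Pareto Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets occur as sets of saddle-point multipliers in convex Pareto problems. For rank-one multipliers with a fixed direction, the $\bar\varepsilon$-Pareto multipliers of a point form a convex set. For arbitrary nonnegative matrices, the multiplier set can be a homeomorphic copy of any bounded subset of $\mathbb R^k$ defined by finitely many nonstrict rational polynomial inequalities. We need only $k+4$ objectives and linear constraints satisfying Slater's condition. The result holds for exact and $\bar\varepsilon$-Pareto saddle-points with convex quadratic objectives, and for saddle-points in the sense of Helbig, at all tolerances at once, with sublinear objectives.

For rational convex quadratic objectives and affine constraints, we classify the problem of deciding whether a given point has an exact multiplier. It is polynomial for at most four objectives, NP-complete for each fixed number from five on, and $\exists\mathbb R$-complete in general. In this class, with at most four objectives, a rational multiplier exists whenever any multiplier does. With five, the only multiplier can generate any prescribed real number field.

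**Mathematics Subject Classifications.** 90C29, 90C46, 68Q17, 14P10

**Key words:** Approximate solutions, Existential theory of the reals, Matrix multipliers, Pareto saddle-points, Universality

## 1. Introduction

The multipliers of a scalar convex program form a convex set. For a rational quadratic program with linear constraints, the multipliers of a rational solution are found by linear programming. In multiobjective programming the multiplier is a matrix, and the theory has concentrated on conditions that guarantee its existence.

Matrix multipliers for linear problems go back to Gale et al. (1951) and Isermann (1978). For convex problems, Tanino and Sawaragi (1979) obtained them at properly efficient solutions; see also Corley (1981) and Luc (1984). Approximate versions are due to Vályi (1987), to Rong and Wu (2000) for weak solutions, and to Gutiérrez et al. (2012) for proper solutions. Other authors enlarge the class of multipliers, using the lexicographic order (Martínez-Legaz, 1988) or convex processes (García-Castaño and Melguizo-Padial, 2026).

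Gutiérrez et al. (2005) work with two Lagrangians: $\Phi$, whose multipliers have rank at most one and a fixed direction, and $\Psi$, which admits all nonnegative matrices. They prove that Helbig's approximate solutions give $\bar\varepsilon$-Pareto saddle-points of both when the tolerance is strictly positive. In their Remark 4.6 they prefer $\Phi$ because it has fewer variables. This suggests a question that, to our knowledge, has not been studied: *how different can the multiplier sets of $\Phi$ and $\Psi$ be?*

We show that the set for $\Phi$ is convex, while the set for $\Psi$ can have the topology of any finite simplicial complex and consist entirely of matrices of full rank. For exact saddle-points of quadratic problems with affine constraints, we also find the precise number of objectives at which irrationality and computational hardness appear. That number is five.

Our model is the universality theorem of Mnëv (1988). The closest results we know concern nonnegative matrix factorization (Shitov, 2016; Chistikov et al., 2017) and nested polytopes (Dobbins et al., 2019). Those problems are bilinear from the outset. Here the underlying program is convex, and in its five-objective quadratic form it has only two nonlinear terms.

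Section 2 introduces the multiplier sets and a test for Pareto efficiency. Section 3 proves the universality theorem. Section 4 treats rationality and complexity, and Section 5 contains the conclusions.

## 2. Notation and Preliminaries

We consider the problem
$$\operatorname{Min}\{f(x)\mid x\in S\},\qquad S=\{x\in\mathbb R^n\mid g(x)\le0\},\tag{1}$$
where $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ have convex components. Inequalities between vectors are componentwise, and $e_i$ is the $i$th unit vector. Slater's condition (SCQ) requires $g(x)<0$ for some $x$. We call (1) *quadratic* if every $f_i$ is a convex polynomial of degree at most two and $g$ is affine.

**DEFINITION 2.1** (Kutateladze, 1979; Loridan, 1984; Helbig, 1992). Let $\phi:K\to\mathbb R^p$, $x_0\in K$, $\bar\varepsilon\in\mathbb R^p_+$, $\varepsilon\ge0$ and $h\in\operatorname{int}(\mathbb R^p_+)$.

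(i) $x_0\in\operatorname{Min}_{\bar\varepsilon}(\phi,K)$ means that $\phi(x)-\phi(x_0)+\bar\varepsilon\notin-\mathbb R^p_+\setminus\{0\}$ for all $x\in K$.

(ii) $x_0\in\operatorname{Min}_{\varepsilon,h}(\phi,K)$ means that $\langle h,\phi(x_0)-\phi(x)\rangle\le\varepsilon$ for all $x\in K$ with $\phi(x)\le\phi(x_0)$.

At tolerance zero both sets equal the Pareto set $\operatorname{Min}(\phi,K)$, which is contained in each of them at every tolerance. The Max sets are defined by applying these notions to $-\phi$.

Let $L_m^+$ be the cone of nonnegative $p\times m$ matrices, and put
$$\Psi(x,T)=f(x)+Tg(x),\qquad T\in L_m^+.$$

**DEFINITION 2.2.** For $x_0\in S$, the *multiplier set* $\mathcal M_{\bar\varepsilon}(x_0)$ consists of the $T\in L_m^+$ such that
$$x_0\in\operatorname{Min}_{\bar\varepsilon}(\Psi(\cdot,T),\mathbb R^n),\qquad T\in\operatorname{Max}_{\bar\varepsilon}(\Psi(x_0,\cdot),L_m^+).$$
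The set $\mathcal M_{\varepsilon,h}(x_0)$ is defined in the same way with Helbig's notion in both conditions.

Thus $T\in\mathcal M_{\bar\varepsilon}(x_0)$ says that $(x_0,T)$ is an $\bar\varepsilon$-Pareto saddle-point of $\Psi$. Since $T'g(x_0)\le0$ for all $T'\in L_m^+$, with equality for $T'=0$, the second condition is equivalent to
$$Tg(x_0)+\bar\varepsilon\notin-\mathbb R^p_+\setminus\{0\}.\tag{2}$$
If $g(x_0)=0$, the second condition is automatic for both notions.

Gutiérrez et al. (2005, Theorem 4.3 and Corollaries 4.5 and 4.7) prove the following. Assume (SCQ), $\varepsilon>0$, $\bar\varepsilon,h\in\operatorname{int}(\mathbb R^p_+)$ and $\langle h,\bar\varepsilon\rangle\ge1$. Then
$$x_0\in\operatorname{Min}_{\varepsilon,h}(f,S)\ \Longrightarrow\ \mathcal M_{\varepsilon\bar\varepsilon}(x_0)\text{ contains a matrix of rank at most one.}\tag{3}$$
Their Lagrangian $\Phi$ is the restriction of $\Psi$ to the matrices $ds^t$, where $d\in\mathbb R^p_+$ is fixed and $s\in\mathbb R^m_+$.

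**PROPOSITION 2.3.** *For $x_0\in S$ and $d,\bar\varepsilon\in\mathbb R^p_+$, the set $\{s\in\mathbb R^m_+\mid ds^t\in\mathcal M_{\bar\varepsilon}(x_0)\}$ is convex.*

*Proof.* Condition (2), and the minimality condition for each fixed $x$, have the form $c+\langle s,b\rangle d\notin-\mathbb R^p_+\setminus\{0\}$. Such a condition is preserved when $\langle s,b\rangle$ increases, so it defines a convex set of vectors $s$. □

The next lemma is a quadratic form of facial reduction (Borwein and Wolkowicz, 1981). Related characterizations of Pareto solutions appear in Ben-Israel et al. (1977) and Che et al. (2024). We include the proof because we need this exact version.

**LEMMA 2.4.** *Let $\phi_i(x)=\langle v_i,x\rangle+\langle Q_ix,x\rangle$, $i=1,\dots,p$, with $Q_i$ symmetric positive semidefinite. Put $U(J)=\sum_{i\in J}\operatorname{Im}(Q_i)$, with $U(\emptyset)=\{0\}$. The following are equivalent.*

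(a) $0\in\operatorname{Min}(\phi,\mathbb R^n)$.

(b) *There are $\lambda\in\operatorname{int}(\mathbb R^p_+)$ and an ordered partition $I_1,\dots,I_l$ of $\{1,\dots,p\}$ such that, with $J_j=I_1\cup\dots\cup I_j$ and $J_0=\emptyset$,*
$$\sum_{i\in I_j}\lambda_iv_i\in U(J_{j-1})+\operatorname{span}\{v_i\mid i\in J_{j-1}\},\qquad j=1,\dots,l.\tag{4}$$

(c) *There are $\theta^1,\dots,\theta^p\in\mathbb R^p_+\setminus\{0\}$ with $\theta^p>0$ such that, with $\theta^0=0$,*
$$\sum_{i=1}^p\theta^j_iv_i\in U(\operatorname{supp}\theta^{j-1}),\qquad j=1,\dots,p.\tag{5}$$

*Proof.* (a)⇒(b). Suppose that $J_{j-1}$ has been constructed and is a proper subset. Let $W$ be the right-hand side of (4). The functions $\phi_i$, $i\in J_{j-1}$, vanish on $W^\perp$. No $x\in W^\perp$ satisfies $\langle v_i,x\rangle<0$ for all $i\notin J_{j-1}$, since a small positive multiple of it would contradict (a). By Gordan's theorem, a nontrivial nonnegative combination of these $v_i$ lies in $W$. Take its support as $I_j$.

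(b)⇒(c). We construct $\theta^j\ge0$ with support $J_j$. Relation (4) gives a combination of the $v_i$, $i\in J_j$, which lies in $U(J_{j-1})$ and has positive coefficients on $I_j$. Adding a large multiple of $\theta^{j-1}$ makes the remaining coefficients positive and preserves this membership. For $j>l$ put $\theta^j=\theta^l$.

(c)⇒(a). Let $\phi(x)\le0$. If $Q_ix=0$ for all $i\in\operatorname{supp}\theta^{j-1}$, then (5) gives
$$0\ge\sum_i\theta^j_i\phi_i(x)=\sum_i\theta_i^j\langle Q_ix,x\rangle\ge0.$$
Hence $\phi_i(x)=0$ and $Q_ix=0$ for all $i\in\operatorname{supp}\theta^j$. By induction $\phi(x)=0$. □

**EXAMPLE 2.5.** Let $f(x,z)=(x+z^2,\,-x+z)$ and $g(x,z)=-x$. The origin is a Pareto solution and (SCQ) holds. The linear parts of $\Psi(\cdot,T)$ are $v_1=(1-T_1,0)$ and $v_2=(-1-T_2,1)$. Condition (4) forces $I_1=\{1\}$ and $T_1=1$, and then $T_2=-1$. Thus $\mathcal M_0(0)=\emptyset$.

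## 3. Universality of Multiplier Sets in Convex Pareto Problems

**THEOREM 3.1.** *Let $k\ge1$ and $p=k+4$. Let $V\subset\mathbb R^k$ be a bounded, possibly empty, set defined by finitely many inequalities $P(u)\ge0$, where the polynomials $P$ have rational coefficients. There exist a rational linear map $g:\mathbb R^n\to\mathbb R^m$ satisfying (SCQ) and a set $\mathcal T\subset L_m^+$ of matrices of rank $p$ with the following properties.*

(i) *A rational affine map sends $\mathcal T$ bijectively onto $V$, and its inverse is the restriction of a polynomial map with rational coefficients. In particular, $\mathcal T$ is homeomorphic to $V$.*

(ii) *For every $\bar\varepsilon\in\mathbb R^p_+$, including $\bar\varepsilon=0$, there are convex quadratic objectives such that*
$$0\in\operatorname{Min}_{\bar\varepsilon}(f,S)\quad\text{and}\quad\mathcal M_{\bar\varepsilon}(0)=\mathcal T.$$
*Their coefficients are rational if $\bar\varepsilon$ is rational.*

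(iii) *There are sublinear objectives such that $0\in\operatorname{Min}(f,S)$ and*
$$\mathcal M_{\varepsilon,h}(0)=\mathcal M_{\varepsilon e_p}(0)=\mathcal T\qquad\text{for all }\varepsilon\ge0,\ h\in\operatorname{int}(\mathbb R^p_+).$$

We first describe a construction and prove a lemma about it.

**DEFINITION 3.2.** A *bilinear system of width $k$* is a system
$$w\in\mathbb R^N_+,\qquad F_j(w)=w_jH_j(w),\quad j=1,\dots,k,\tag{6}$$
where $N\ge k$ and $F_j,H_j:\mathbb R^N\to\mathbb R^{D_j}$ are rational affine maps. It is given together with a positive integer $C$, and every solution is required to satisfy $w_1,\dots,w_k\in[1,2]$ and $\sum_\nu w_\nu\le C$. We write $\mathcal W$ for the solution set.

Linear equations fit this format through zero rows of $H_1$, and linear inequalities through slack variables.

Fix such a system and let $\Gamma=\{w\ge0\mid\sum_\nu w_\nu\le C\}$. Add the equation $w_j=w_j\cdot1$ to the $j$th block. Then
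$$F_j(w)=sH_j(w)\ \Longrightarrow\ s=w_j.\tag{7}$$
Stack the blocks into maps $F,H:\mathbb R^N\to\mathbb R^D$. Rescale the equations so that all components of $F$ and $H$ have modulus at most $1$ on $\Gamma$.

*The polytopes.* In $\mathbb R^D\times\mathbb R^D$ consider the subspaces
$$Y_1=\mathbb R^D\times\{0\},\quad Y_2=\{0\}\times\mathbb R^D,\quad Y_4=\mathbb R^D\times\mathbb R^D,$$
$$Y_{4+j}=\{(u,u')\mid u\text{ and }u'\text{ have the same }j\text{th block}\},\qquad j=1,\dots,k.$$
Each $Y_i$ is parametrized by a subset of the standard coordinates, say $c_1,\dots,c_r$. Let $\Sigma_i\subset Y_i$ be the simplex given by $c_\nu\ge-6$ and $\sum_\nu c_\nu\le6r$. It contains $Y_i\cap[-6,6]^{2D}$.

Put
$$\xi_1=(1,0),\quad\xi_2=(0,1),\quad\xi_3=(-1,-4),\quad\xi_4=(1,3).$$
For $w\in\Gamma$ define a linear map from $\mathbb R^2$ to $E=\mathbb R^2\times\mathbb R^D\times\mathbb R^D$ by
$$\Lambda_w(\alpha,\beta)=\big((\alpha,\beta),\ \alpha F(w),\ \beta H(w)\big).$$
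Define the following polytopes in $E$:
$$R_i=\{\xi_i\}\times\Sigma_i\quad(i=1,2,4),\qquad R_3=\{\Lambda_w\xi_3\mid w\in\Gamma\},$$
$$R_i=\operatorname{conv}\Big(\big(\{(-1,-1)\}\times\Sigma_i\big)\cup\big\{((-1,-\tfrac52),0,0)\big\}\Big)\quad(i\ge5).$$
For $i\ne3$, $R_i$ is a simplex, and $\mathcal V_i$ denotes its vertex set. Let $\mathcal V_3$ be the family of points $\Lambda_w\xi_3$ indexed by the vertices $w$ of $\Gamma$, repetitions being kept.

For every $w\in\Gamma$ we have
$$\Lambda_w\xi_i\in R_i,\qquad i=1,2,3,4.\tag{8}$$
For $s\in[1,2]$, the section of $R_{4+j}$ over $(-1,-s)$ contains $\frac13\Sigma_{4+j}$. Together with (7), this gives
$$w\in\mathcal W\iff\text{for each }j\text{ there is }s\in\mathbb R\text{ with }\Lambda_w(-1,-s)\in R_{4+j}.\tag{9}$$
In that case $s=w_j$.

*The Pareto problem.* The variable is $x=(y,t,z,\eta)$, with $y\in E$, $t\in\mathbb R^p$, $z=(z_4,\dots,z_p)$ and $\eta\in\mathbb R$. The constraints are
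$$g_{j,\rho}(x)=\langle\rho,y\rangle-t_j\le0,\qquad j=1,\dots,p,\quad\rho\in\mathcal V_j.$$
They satisfy (SCQ) and $g(0)=0$. The objectives are
$$f_1=t_1,\qquad f_2=t_2,\qquad f_3=t_3+\omega(z_4,\eta),$$
$$f_i=t_i+z_i+\omega(z_{i+1},\eta)\quad(4\le i<p),\qquad f_p=t_p+z_p,$$
where either
$$\omega(a,\eta)=a^2\qquad\text{or}\qquad\omega(a,\eta)=\sqrt{a^2+\eta^2}-\eta.$$
The second function is familiar from Duffin's example of a duality gap. Both are convex and nonnegative, both vanish only if $a=0$, and both satisfy $\omega(a,1)\le a^2$.

*The multipliers.* For $w\in\mathcal W$ put $\xi_{4+j}=(-1,-w_j)$ and define $T(w)\in L_m^+$ as follows. Row $i$ vanishes outside the columns $(i,\rho)$, $\rho\in\mathcal V_i$. In these columns it contains the barycentric coordinates of $\Lambda_w\xi_i$ in $R_i$ if $i\ne3$, and those of $w$ in $\Gamma$ if $i=3$. This is well defined by (8) and (9).

The entries of $T(w)$ are rational polynomials in $w$, and $w$ is a rational linear function of the third row. The rows are nonzero and have disjoint supports, so $T(w)$ has rank $p$.

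**LEMMA 3.3.** *For either choice of $\omega$ the following statements hold.*

(i) $0\in\operatorname{Min}(f,S)$.

(ii) *If $w\in\mathcal W$, then $0\in\operatorname{Min}(\Psi(\cdot,T(w)),\mathbb R^n)$.*

(iii) *If $T\in L_m^+$ is not of the form $T(w)$ with $w\in\mathcal W$, there is $x$ with $\Psi(x,T)\le0$ and $\Psi_p(x,T)<0$.*

*Proof.* (i) By (8), $0\in R_1+4R_2+R_3$ and $0\in R_2+R_3+R_4$. Since $0\in\Sigma_i$, also $0\in R_1+R_2+R_i$ for $i\ge5$. Every feasible point therefore satisfies
$$t_1+4t_2+t_3\ge0,\qquad t_2+t_3+t_4\ge0,\qquad t_1+t_2+t_i\ge0\quad(i\ge5).$$
Suppose also that $f(x)\le0$. The first inequality gives $t_1=t_2=t_3=0$ and $\omega(z_4,\eta)=0$, so $z_4=0$. The others then give $t_i\ge0$ for $i\ge4$. Successively, $f_i(x)\le0$ yields $f_i(x)=0$ and, when $i<p$, $z_{i+1}=0$. Thus $f(x)=0$.

(ii) For any $T\in L_m^+$, the function $\Psi_i(\cdot,T)$ is obtained from $f_i$ on replacing $t_i$ by the linear form
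$$\ell_i(y,t)=t_i+\sum_{j=1}^p\sum_{\rho\in\mathcal V_j}T_{i,(j,\rho)}\big(\langle\rho,y\rangle-t_j\big).\tag{10}$$
For $T=T(w)$ we have $\ell_i=\langle\Lambda_w\xi_i,y\rangle$. Hence $\ell_1+4\ell_2+\ell_3=0$, and every $\ell_i$ is a combination of $\ell_1$ and $\ell_2$. If $\Psi(x,T)\le0$, the first three components give $\ell_1=\ell_2=\ell_3=0$ at $x$, and $\omega(z_4,\eta)=0$. So all $\ell_i$ vanish at $x$, and the induction in (i) gives $\Psi(x,T)=0$.

(iii) Let $T\in L_m^+$ and suppose that no such $x$ exists. We show in four steps that $T=T(w)$ for some $w\in\mathcal W$.

*Step 1. A nontrivial nonnegative combination of $\ell_1,\ell_2,\ell_3$ vanishes, and every $\ell_j$ lies in their span.*

If the first assertion fails, Gordan's theorem gives $(y,t)$ at which $\ell_1,\ell_2,\ell_3<0$; in this case put $j=3$. If the second fails, there are $j\ge4$ and $(y,t)$ at which $\ell_1=\dots=\ell_{j-1}=0$ and $\ell_j<0$.

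In either case put $z_i=0$ for $4\le i\le j$ and $z_i=-1-\ell_i(y,t)$ for $i>j$. Evaluate $\Psi(\cdot,T)$ at $(\tau y,\tau t,\tau z,1)$ with $\tau>0$. The components $i<j$ are nonpositive. Component $j$ equals $\tau\ell_j(y,t)+O(\tau^2)$, and the later components equal $-\tau+O(\tau^2)$. For small $\tau$ this contradicts the assumption.

*Step 2. There are $s_5,\dots,s_p\in[1,5/2]$ such that, with $\xi_i=(-1,-s_i)$ for $i\ge5$,*
$$\ell_i=\alpha_i\ell_1+\beta_i\ell_2\quad\text{for all }i,\qquad\text{where }(\alpha_i,\beta_i)=\xi_i.\tag{11}$$

Suppose that $\theta\ge0$ and $\sum_i\theta_i\ell_i=0$. The coefficient of $t_j$ in (10) gives $\sum_{i,\rho}\theta_iT_{i,(j,\rho)}=\theta_j$. The coefficient of $y$ then gives $0\in\sum_j\theta_jR_j$. Projecting onto $\mathbb R^2$, we obtain
$$\sum_{j\le4}\theta_j\xi_j+\sum_{j\ge5}\theta_j(-1,-\sigma_j)=0\qquad\text{for some }\sigma_j\in[1,5/2].\tag{12}$$
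The linear relations among $\xi_1,\xi_2,\xi_3$ are the multiples of $(1,4,1)$. By Step 1 and (12), $\ell_1+4\ell_2+\ell_3=0$.

For $j\ge4$ write $\ell_j+\theta_1\ell_1+\theta_2\ell_2+\theta_3\ell_3=0$. After adding a multiple of the preceding relation, we may assume that $\min\{\theta_1,\theta_2,\theta_3\}=0$. By (12), for some $c\in\mathbb R$,
$$(\theta_1,\theta_2,\theta_3)=\begin{cases}(0,1,1)+c(1,4,1)&\text{if }j=4,\\(1,s_j,0)+c(1,4,1)&\text{if }j\ge5,\end{cases}$$
with $s_j\in[1,5/2]$. The condition on the minimum forces $c=0$, and (11) follows.

*Step 3. Row $i$ of $T$ is a probability vector supported on the columns $(i,\rho)$.*

Fix $j$. By (11), there is a linear form $\varphi$ on $\mathbb R^2$ such that the coefficient of $t_j$ in $\ell_i$ is $\varphi(\xi_i)$. By (10),
$$\varphi(\xi_i)=\delta_{ij}-\sum_{\rho\in\mathcal V_j}T_{i,(j,\rho)},$$
so $\varphi(\xi_i)\le0$ for $i\ne j$. Now consider the relations
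$$\xi_1+4\xi_2+\xi_3=0,\qquad\xi_2+\xi_3+\xi_4=0,\qquad\xi_1+s_5\xi_2+\xi_5=0,$$
$$(3-s_5)\xi_3+(4-s_5)\xi_4+\xi_5=0.$$
Each has positive coefficients and involves three vectors that span $\mathbb R^2$. At least one of them omits the index $j$. Therefore $\varphi=0$, which proves the step.

*Step 4. Conclusion.*

By Step 3, $\ell_i=\langle r_i,y\rangle$, where $r_i\in R_i$ is the convex combination of $\mathcal V_i$ given by row $i$. Row 3 consists of the barycentric coordinates of some $w\in\Gamma$, and $r_3=\Lambda_w\xi_3$.

Write $r_1=(\xi_1,u,0)$ and $r_2=(\xi_2,0,u')$. The identity $r_3=-r_1-4r_2$ gives $u=F(w)$ and $u'=H(w)$. Thus (11) yields $r_i=\Lambda_w\xi_i$ for all $i$. By (9), $w\in\mathcal W$ and $s_{4+j}=w_j$. Barycentric coordinates in a simplex are unique, so $T=T(w)$. □

*Proof of Theorem 3.1.* After a rational affine change of coordinates, we may assume that $1\le u_j\le2$, $j=1,\dots,k$, are among the inequalities defining $V$. Let $\delta$ bound their degrees.

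Introduce an unknown $w_\alpha$ for each multi-index with $1\le|\alpha|\le\delta$, and put $w_j=w_{e_j}$. Impose $w_{\alpha+e_j}=w_jw_\alpha$ for $1\le|\alpha|<\delta$. Each defining inequality is now affine in the $w_\alpha$, and we write it with a slack variable. This is a bilinear system of width $k$, with $C$ computable from the coefficients. Its solution set is the graph of a rational polynomial map over $V$. Put $\mathcal T=\{T(w)\mid w\in\mathcal W\}$. Then (i) holds.

For (ii), take $\omega(a,\eta)=a^2$, so that $f$ and $g$ do not depend on $\eta$. Lemma 3.3 proves the case $\bar\varepsilon=0$. In general, replace $f$ by $\tilde f=f+(\eta^2-2\eta)\bar\varepsilon$. Then
$$\tilde f(x)-\tilde f(0)+\bar\varepsilon=f(x)+(\eta-1)^2\bar\varepsilon.$$
This vector lies in $-\mathbb R^p_+\setminus\{0\}$ for some $\eta$ if and only if $f(x)$ does. The same holds after adding $Tg(x)$. So (ii) follows from the case $\bar\varepsilon=0$.

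For (iii), take the second function $\omega$. If $T\in\mathcal T$, then $T$ belongs to all the stated multiplier sets by Lemma 3.3(ii). If $T\notin\mathcal T$, take $x$ as in Lemma 3.3(iii). Since $\Psi(\cdot,T)$ is positively homogeneous, large multiples of $x$ violate the minimality conditions defining both $\mathcal M_{\varepsilon,h}(0)$ and $\mathcal M_{\varepsilon e_p}(0)$. □

**COROLLARY 3.4.** *Each of the following occurs at a Pareto solution $x_0$ of a quadratic problem with rational data satisfying (SCQ).*

(i) *$\mathcal M_0(x_0)$ is homeomorphic to a prescribed finite simplicial complex.*

(ii) *$p=5$, and $\mathcal M_0(x_0)$ has a prescribed finite number of elements.*

(iii) *$p=5$, and $\mathcal M_0(x_0)$ is a single matrix whose entries generate $\mathbb Q(a)$, for a prescribed real algebraic number $a$.*

*Proof.* A complex on $k$ vertices is defined by $u\ge0$, $\sum_iu_i=1$ and $\prod_{i\in I}u_i=0$ for every nonface $I$. For (ii), let $V$ be a finite set of integers. For (iii), define $V=\{a\}$ by the minimal polynomial of $a$ and a rational isolating interval. □

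**EXAMPLE 3.5.** Apply the quadratic construction to the equations $w_1=w_1\cdot1$ and $2=w_1\cdot w_1$, with $C=2$. Discarding $\eta$, we get a rational problem with 13 variables and 17 linear constraints. Three of its five objectives are linear, and each of the other two contains one square. The origin has exactly one multiplier, and the nonzero entries of its third row are $1-1/\sqrt2$ and $1/\sqrt2$.

**REMARK 3.6.** (i) Theorem 3.1 describes what happens when (3) is modified in any of four ways. Part (ii) covers allowing $\varepsilon=0$, and also replacing the Helbig solution by an $\varepsilon\bar\varepsilon$-Pareto solution. Part (iii) covers allowing $\bar\varepsilon$ on the boundary of $\mathbb R^p_+$, and also asking for a saddle-point in Helbig's sense, even with a larger tolerance. In each case the multiplier set can be a copy of any $V$ as in the theorem, and it need not contain a matrix of rank less than $p$.

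(ii) Step 3 uses five plane vectors that still span positively after any one is removed. This is the Gale diagram of a pentagon. The next section shows that five objectives are necessary for Corollary 3.4(ii) and (iii).

## 4. Rationality and Complexity of Pareto Saddle-Points

In this section (1) is quadratic with rational data, $x_0\in S$ is rational, and $\bar\varepsilon=0$. Running times refer to the Turing model.

By (2), the columns of a multiplier that correspond to inactive constraints vanish, so we delete those constraints. After translations we may assume that
$$x_0=0,\qquad f_i(x)=\langle a_i,x\rangle+\langle Q_ix,x\rangle,\qquad g(x)=Bx.$$
Write $T_i\in\mathbb R^m_+$ for the $i$th row of $T$. Then $T\in\mathcal M_0(x_0)$ if and only if the vectors $v_i=a_i+B^tT_i$ satisfy the conditions of Lemma 2.4.

**THEOREM 4.1.** *Let $p\le4$. In polynomial time one can decide whether $\mathcal M_0(x_0)$ is nonempty and, if it is, compute a rational element. The number of path components of $\mathcal M_0(x_0)$ is bounded by an absolute constant.*

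*Proof.* Put $Z_i=\lambda_iT_i\ge0$ and $y_i=\lambda_ia_i+B^tZ_i$. For a fixed ordered partition, (4) becomes
$$\sum_{i\in I_j}y_i\in U(J_{j-1})+\operatorname{span}\{y_i\mid i\in J_{j-1}\},\qquad j=1,\dots,l.\tag{13}$$
Because of (13), one vector from each block can be omitted from all later spans. Since $p\le4$, at most one of $I_1,\dots,I_{l-1}$ has more than one element. There are two cases.

*Case 1: each of $I_1,\dots,I_{l-1}$ has at most two elements.* If all are singletons, (13) is linear in $(\lambda,Z)$. Otherwise choose an index $c$ in the two-element block. Then (13) says that
$$\sum_{i\in I_j}y_i+\sigma_jy_c\in U(J_{j-1})$$
for some real numbers $\sigma_j$, where $\sigma_j=0$ up to and including that block.

For a later block with $\sigma_j\neq0$, divide $(\lambda_i,Z_i)_{i\in I_j}$ by $|\sigma_j|$. This changes neither $T$ nor the other displayed conditions. We may thus take $\sigma_j\in\{-1,0,1\}$. For each choice of signs, the conditions are linear in $(\lambda,Z)$.

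*Case 2: after relabelling, $I_1=\{1,2,3\}$ and $I_2=\{4\}$.* Now (13) reads
$$y_1+y_2+y_3=0,\qquad y_4+\sigma_1y_1+\sigma_2y_2+\sigma_3y_3\in U(I_1).$$
Subtracting $\min_i\sigma_i$ from each $\sigma_i$ and relabelling again, we may assume that $\sigma_1=0$ and $\sigma_2,\sigma_3\ge0$. For $\tau\in[0,1]$, replace $(Z_1,Z_2,Z_3,Z_4)$ by
$$\big(Z_1+\tau(Z_2+Z_3),\ (1-\tau)Z_2,\ (1-\tau)Z_3,\ Z_4+\tau(\sigma_2Z_2+\sigma_3Z_3)\big).$$
These vectors are nonnegative, and both relations are preserved. So $T$ is joined within $\mathcal M_0(x_0)$ to a multiplier with $T_2=T_3=0$. The endpoint solves
$$\sum_{i=1}^3\lambda_ia_i+B^tZ_1=0,\qquad\lambda_4a_4+\mu_2a_2+\mu_3a_3+B^tZ_4\in U(I_1),$$
with $\mu_i=\sigma_i\lambda_i$. This system is linear in $(\lambda,Z_1,Z_4,\mu)$. Conversely, each of its solutions with $\lambda>0$, $Z_1,Z_4\ge0$ and $Z_2=Z_3=0$ satisfies (13).

We have obtained a bounded number of homogeneous rational linear systems of polynomial size, with $\lambda>0$ and $Z\ge0$. The formula $T_i=Z_i/\lambda_i$ maps each convex solution set continuously into $\mathcal M_0(x_0)$, and every multiplier is joined by a path to one of the images. This bounds the number of path components. By homogeneity we may replace $\lambda>0$ by $\lambda_i\ge1$ for all $i$. Linear programming then gives the other assertions. □

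For $\Phi$, the decision problem remains easy with any number of objectives.

**PROPOSITION 4.2.** *Let $p$ be part of the input and let $d\in\operatorname{int}(\mathbb R^p_+)$ be rational. In polynomial time one can decide whether $ds^t\in\mathcal M_0(x_0)$ for some $s\ge0$ and, if so, compute a rational such $s$.*

*Proof.* Normalize the vectors in Lemma 2.4(c) by $\langle\theta^j,d\rangle=1$. The left-hand side of (5) becomes $\sum_i\theta_i^ja_i+B^ts$. Call $(s,\theta^1,\dots,\theta^p)$ a certificate if $s\ge0$ and these normalized conditions hold.

Start with $J_0=\emptyset$ and $J_1=\dots=J_p=\{1,\dots,p\}$. Let $P$ be the polyhedron defined by $s\ge0$ and
$$\theta^j\ge0,\quad\operatorname{supp}\theta^j\subset J_j,\quad\langle\theta^j,d\rangle=1,\quad\sum_i\theta^j_ia_i+B^ts\in U(J_{j-1}),\qquad j=1,\dots,p.$$
If some $\theta_i^j$ with $i\in J_j$ vanishes throughout $P$, delete $i$ from $J_j$ and recompute $P$. Every certificate remains in $P$, and there are at most $p^2$ deletions.

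If $P$ becomes empty or $J_p$ loses an index, no certificate exists. Otherwise, at termination, averaging solutions of linear programs gives a rational point of $P$ with $\operatorname{supp}\theta^j=J_j$ for all $j$. This point is a certificate. □

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of systems of polynomial equations and inequalities with integer coefficients.

**THEOREM 4.3.** *Deciding whether $\mathcal M_0(x_0)\ne\emptyset$ is*

(i) *NP-complete for each fixed $p\ge5$;*

(ii) *$\exists\mathbb R$-complete when $p$ is part of the input.*

*Both hardness statements hold for instances in which (SCQ) is satisfied and $x_0$ is a Pareto solution.*

*Proof.* The quadratic construction of Section 3 takes polynomial time in the size of the bilinear system. By Lemma 3.3 it produces a Pareto solution $0$, with (SCQ), such that $\mathcal M_0(0)\ne\emptyset$ if and only if $\mathcal W\ne\emptyset$.

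(i) For hardness it suffices to encode 3-SAT in width one. Larger widths are obtained by adding unknowns fixed at $1$. Forcing a binary choice in many coordinates through one quadratic term is the idea behind the theorem of Pardalos and Vavasis (1991). We give a direct version.

For a formula with $q$ variables, take $c_0,\dots,c_q\in[0,1]$ with
$$c_q=0,\qquad c_i/5\le c_{i-1}\le1-c_i/5\quad(i=1,\dots,q).$$
Let $\chi(c)=c(1-c)$. By strict concavity and symmetry,
$$\chi(c_{i-1})\ge\chi(c_i/5)=\frac{4c_i+\chi(c_i)}{25},$$
with equality exactly when $c_{i-1}\in\{c_i/5,\ 1-c_i/5\}$. Hence the equation
$$\chi(c_0)=4\sum_{i=1}^q25^{-i}c_i\tag{14}$$
holds if and only if every $c_{i-1}$ is one of these two endpoints. All $2^q$ choices are possible.

Declare the $i$th Boolean variable true when the upper endpoint is chosen. Give it the value $c_{i-1}$, and give its negation the value $1-c_{i-1}$. True literals have value at least $4/5$, and false literals have value at most $1/5$. A clause is therefore satisfied exactly when its three values sum to at least $4/5$, which is a linear inequality.

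Finally, with $w_1=1+c_0$, equation (14) becomes
$$2c_0-4\sum_{i=1}^q25^{-i}c_i=w_1c_0.$$
Adding slack variables gives a bilinear system of width one and polynomial size.

For membership in NP, guess the supports of $\theta^1,\dots,\theta^p$ in Lemma 2.4(c). Then (5) is a system of linear equations for $T\ge0$, whose coefficients are linear in the $p^2$ parameters $\theta^j_i$. If it is solvable for some $\theta$, it has a basic solution. Guess the rows and columns of the corresponding nonsingular submatrix, which may be empty.

By Cramer's rule, the nonsingularity of this submatrix and the feasibility of the basic solution are expressed by polynomial conditions on $\theta$. As the number of variables is fixed, these polynomials have polynomial size and can be computed in polynomial time. Their real solvability, together with the sign conditions on $\theta$, can then be decided in polynomial time (Renegar, 1992).

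(ii) Condition (5) can be written as
$$\sum_i\theta_i^j(a_i+B^tT_i)=\sum_i\theta_i^{j-1}Q_ib_i^j$$
with unknown vectors $b_i^j\in\mathbb R^n$. This proves membership in $\exists\mathbb R$.

Abrahamsen et al. (2022) proved that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $u=1$, $u+u'=u''$ and $uu'=1$ has a solution with all unknowns in $[1/2,2]$. These equations have degree at most two. For them, the bilinear system in the proof of Theorem 3.1 has polynomial size, and hardness follows. □

**REMARK 4.4.** The same reductions, combined with the objectives in Theorem 3.1(ii) and (iii), give both hardness statements for approximate saddle-points. In particular, for the sublinear objectives of Section 3 it is $\exists\mathbb R$-hard to distinguish between the following cases:

(a) the Pareto solution $0$ has an exact multiplier;

(b) it has no multiplier in Helbig's sense, for any $\varepsilon$ and $h$.

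The distinction is already NP-hard with five objectives. In both cases, (3) supplies an $\bar\varepsilon$-Pareto multiplier of rank at most one for every $\bar\varepsilon\in\operatorname{int}(\mathbb R^p_+)$.

## 5. Conclusions

The two Lagrangians of Gutiérrez et al. (2005) differ in much more than their number of variables. The $\bar\varepsilon$-Pareto multipliers of $\Phi$ form a convex set. Those of $\Psi$ can reproduce any finite simplicial complex, even for quadratic objectives and linear constraints. With sublinear objectives the same is true of Helbig's saddle-points, whatever the tolerance.

For exact saddle-points of rational quadratic problems, the change occurs between four and five objectives. With at most four, existence is decidable in polynomial time, rational multipliers suffice, and the number of components is bounded. With five, existence is NP-complete, any real number field can be needed, and the number of components is arbitrary. Theorem 4.1 does not cover positive tolerances or general convex data, and we have not determined the corresponding thresholds in those settings.

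## References

Abrahamsen, M., Adamaszek, A. and Miltzow, T. (2022), The art gallery problem is ∃ℝ-complete, *Journal of the ACM* 69(1), Article 4.

Ben-Israel, A., Ben-Tal, A. and Charnes, A. (1977), Necessary and sufficient conditions for a Pareto optimum in convex programming, *Econometrica* 45, 811–820.

Borwein, J.M. and Wolkowicz, H. (1981), Regularizing the abstract convex program, *Journal of Mathematical Analysis and Applications* 83, 495–530.

Che, Y.-K., Kim, J., Kojima, F. and Ryan, C.T. (2024), "Near" weighted utilitarian characterizations of Pareto optima, *Econometrica* 92, 141–165.

Chistikov, D., Kiefer, S., Marušić, I., Shirmohammadi, M. and Worrell, J. (2017), Nonnegative matrix factorization requires irrationality, *SIAM Journal on Applied Algebra and Geometry* 1, 285–307.

Corley, H.W. (1981), Duality theory for maximization with respect to cones, *Journal of Mathematical Analysis and Applications* 84, 560–568.

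Dobbins, M.G., Holmsen, A. and Miltzow, T. (2019), A universality theorem for nested polytopes, arXiv:1908.02213.

Gale, D., Kuhn, H.W. and Tucker, A.W. (1951), Linear programming and the theory of games, In: Koopmans, T.C. (ed.), *Activity Analysis of Production and Allocation*, pp. 317–329. Wiley, New York.

García-Castaño, F. and Melguizo-Padial, M.Á. (2026), Process-based Lagrange multipliers for nonconvex set-valued optimization, arXiv:2602.06186.

Gutiérrez, C., Huerga, L. and Novo, V. (2012), Scalarization and saddle points of approximate proper solutions in nearly subconvexlike vector optimization problems, *Journal of Mathematical Analysis and Applications* 389, 1046–1058.

Gutiérrez, C., Jiménez, B. and Novo, V. (2005), Multiplier rules and saddle-point theorems for Helbig's approximate solutions in convex Pareto problems, *Journal of Global Optimization* 32, 367–383.

Helbig, S. (1992), On a new concept for ε-efficiency, In: *Optimization Days 1992*, Montreal.

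Isermann, H. (1978), On some relations between a dual pair of multiple objective linear programs, *Zeitschrift für Operations Research* 22, 33–41.

Kutateladze, S.S. (1979), Convex ε-programming, *Soviet Mathematics Doklady* 20, 391–393.

Loridan, P. (1984), ε-Solutions in vector minimization problems, *Journal of Optimization Theory and Applications* 43, 265–276.

Luc, D.T. (1984), On duality theory in multiobjective programming, *Journal of Optimization Theory and Applications* 43, 557–582.

Martínez-Legaz, J.E. (1988), Lexicographical order and duality in multiobjective programming, *European Journal of Operational Research* 33, 342–348.

Mnëv, N.E. (1988), The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, In: *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346, pp. 527–543. Springer, Berlin.

Pardalos, P.M. and Vavasis, S.A. (1991), Quadratic programming with one negative eigenvalue is NP-hard, *Journal of Global Optimization* 1, 15–22.

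Renegar, J. (1992), On the computational complexity and geometry of the first-order theory of the reals, Part I, *Journal of Symbolic Computation* 13, 255–299.

Rong, W.D. and Wu, Y.N. (2000), ε-Weak minimal solutions of vector optimization problems with set-valued maps, *Journal of Optimization Theory and Applications* 106, 569–579.

Shitov, Y. (2016), A universality theorem for nonnegative matrix factorizations, arXiv:1606.09068.

Tanino, T. and Sawaragi, Y. (1979), Duality theory in multiobjective programming, *Journal of Optimization Theory and Applications* 27, 509–529.

Vályi, I. (1987), Approximate saddle-point theorems in vector optimization, *Journal of Optimization Theory and Applications* 55, 435–448.
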